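# Two-Sample Testing on Partial Rankings and the Role of Ranking Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys and peer grading often ask each respondent to rank $m$ items drawn at random from a catalogue of $d$. We ask how many such rankings are needed to tell two populations apart. Nothing is assumed about either distribution over rankings, and the populations differ by $\epsilon$ in their marginals on $r$ items, for a fixed $r$. For every $r$ and fixed $\epsilon$, we show that the answer has order $1+d/m^2$. The value of a ranking is thus quadratic in its length, and testing can succeed before most items have been shown to anyone. We also determine the dependence on $\epsilon$ for short and for long rankings. For bounded $m$, the minimax sample complexity has order $\min\{d^{r/2}\epsilon^{-2},d\epsilon^{-4}\}$. When $m$ and $d/m^2$ are polynomially large in $1/\epsilon$, it is $d/(m\epsilon)^2$ up to powers of $\log(1/\epsilon)$, the same as for pairwise marginals. For long rankings, a semidefinite program attains $d/(m^2\epsilon^4)$ up to logarithms, and we prove a corresponding lower bound for low-degree polynomials.

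## 1 Introduction

When a catalogue is large, nobody is asked to rank all of it. A consumer survey shows each participant a few products, and a peer grader receives a small batch of homeworks. A basic question about such data is whether two groups of respondents have the same preferences.

Rastogi, Balakrishnan, Shah and Singh (2022) formalized this question and found its minimax rate for unrestricted pairwise comparisons. For partial rankings they introduced the *marginal probability based model*: each respondent holds a total ranking drawn from an arbitrary distribution, and reports its restriction to the items shown. In this model they control only the Type I error. Their power guarantee for partial rankings (their Theorem 7) assumes the Plackett–Luce model, concerns pairwise probabilities, and uses order $\frac{d^2\log d}{m}\lceil\frac1{d\epsilon^2}\rceil$ rankings.

Pairwise probabilities can miss large differences. A population split evenly between a ranking and its reverse has the same pairwise probabilities as a uniformly random population, yet the two differ on every triple. We therefore study differences in the marginals on $r$ items, for any fixed $r$, in the general model.

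**Contributions.** Write $D=1+d/m^2$. Table 1 summarizes the results.

- First, for every $r$ and fixed $\epsilon$, order $D$ rankings are necessary and sufficient. For $r=2$ the rate is $D/\epsilon^2$ at all lengths.
- Second, for bounded $m$ we find the minimax rate up to constants. Taking $r=m$ covers every difference that is visible in the data.
- Third, we show that with long rankings, marginals of any fixed order cost no more to test than pairwise marginals, up to logarithms. This is our main theorem.
- Finally, we give a polynomial-time test for long rankings that loses a factor $\epsilon^{-2}$, and show that low-degree polynomials cannot avoid this loss.

| Setting | Upper bound | Lower bound | Computation |
|---|---|---|---|
| $r=2$, any $m$ | $D/\epsilon^2$ (Thm. 1) | $D/\epsilon^2$ (Thm. 4) | Polynomial time |
| Fixed $\epsilon$, any $m$ | $D$ (Cor. 5) | $D$ (Thm. 4) | |
| Bounded $m$ | $\min\{d^{r/2}/\epsilon^2,d/\epsilon^4\}$ (Thm. 1) | The same (Thm. 4) | |
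| $r\ge3$, long rankings | $D/\epsilon^2$ (Thm. 2) | $D/\epsilon^2$ (Thm. 4) | $D/\epsilon^4$ (Thms. 3 and 6) |

**Table 1.** Number of rankings per population. The last row omits logarithms and assumes that $m$ and $D$ exceed fixed powers of $1/\epsilon$.

**Related literature.** Kernel two-sample tests were developed for total rankings by Mania et al. (2018) and for partial rankings by Lomelí et al. (2019). Collision statistics are optimal for unstructured discrete distributions (Chan et al., 2014; Kim et al., 2022). Our model is the nonparametric choice model of Farias et al. (2013), which Chierichetti et al. (2023) fit given the choice probabilities of all subsets of a fixed size. Li et al. (2015) learn arbitrary mixtures of discrete distributions from short samples. To our knowledge, the rates above were not known.

Theorem 1 combines two standard tools: a collision statistic, and a uniform deviation bound like that of Barak and Moitra (2016) for tensors. Theorem 3 uses Grothendieck's inequality as in Guédon and Vershynin (2016). The gap between Theorems 2 and 3 resembles the one in block models with many communities (Banks et al., 2016).

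Theorem 2 follows the classical plan of fitting a pilot estimate and correcting it to second order (Birgé and Massart, 1995). The pilot draws on complexity penalties (Barron, 1991) and weak regularity (Frieze and Kannan, 1999). The main new step is the bound on the third-order remainder, Lemma 10, which has an analogue in additive combinatorics (Shkredov and Yekhanin, 2011). Theorem 6 adapts the cumulant method of Schramm and Wein (2022) and Rush et al. (2023).

**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Background and problem formulation

### 2.1 Problem statement

Fix $r\ge2$ and let $r\le m\le d$. A population is a distribution $\lambda$ over total rankings of $[d]$. A sample is the restriction of $\sigma\sim\lambda$ to an independent, uniformly random set of $m$ items. We observe $N$ independent samples from each of $\lambda_P$ and $\lambda_Q$.

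Inner products and norms of functions on a finite set refer to the uniform probability measure. We write $\delta_z$ for the function with $\langle\delta_z,f\rangle=f(z)$. On $[d]^r$, define
$$t_\sigma(i_1,\dots,i_r)=\mathbf 1\{i_1\succ_\sigma\cdots\succ_\sigma i_r\},\qquad T_P=\mathbb E_{\sigma\sim\lambda_P}t_\sigma,\qquad \Delta=T_P-T_Q.$$

**Hypothesis test.** We test
$$H_0:\lambda_P=\lambda_Q\qquad\text{against}\qquad H_1:\|\Delta\|\ge\epsilon. \tag{1}$$
For $r=2$, the quantity $\|\Delta\|$ is the scaled Frobenius distance used by Rastogi et al.

Let $\mathrm{TV}_r$ be the total variation distance between the rankings that the two populations induce on a set of $r$ items, averaged over all such sets. Since $\binom dr\ge(d/r)^r$, we have $\mathrm{TV}_r\le r^r\|\Delta\|$. We prove upper bounds under separation in $\|\Delta\|$ and lower bounds under separation in $\mathrm{TV}_r$. All results therefore hold for both distances.

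### 2.2 Hypothesis testing and risk

The risk of a test, possibly randomized, is the sum of its worst-case Type I and Type II errors. Let $N^*$ be the least $N$ at which some test for (1) has risk at most $1/3$.

The positive constants $c,C$ depend only on $r$ and may change between occurrences. We assume throughout that $\epsilon$ is below a small constant depending on $r$.

## 3 Main results

### 3.1 Tests and guarantees

Our first bound holds at every length.

**Theorem 1.** *We have*
$$N^*\le C\min\Big\{\frac{D^{r/2}}{\epsilon^2},\ \frac d{\epsilon^4}\Big\}.$$
*The first bound is attained in polynomial time.*

For $r\ge3$, neither bound has order $D$ when both $m$ and $D$ are large. The following test does much better. Its details are specified in Sections 4.2 and 4.4.

> **Algorithm 1: Two-sample test for long rankings**
>
> **Input:** $N$ rankings from each population.
>
> 1. Pool $N$ respondents, with population labels $\xi_s\in\{\pm1\}$. Represent respondent $s$ by a bounded vector $x_s$, of which the ranking reveals random coordinates.
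> 2. Without using the labels, fit a kernel $F(s,t)$ to the similarities $\langle x_s,x_t\rangle$.
> 3. From unused coordinates, form independent unbiased estimates $\hat x_s^1,\hat x_s^2$ of each $x_s$. For $j=0,1,2$, compute
> $$S_j=\frac1{N^2}\sum_{s\ne t}\xi_s\xi_t\,F(s,t)^{r-j}\prod_{l=1}^j\langle\hat x_s^l,\hat x_t^l\rangle .$$
>
> **Output:** Reject if $\max_jS_j$ exceeds a threshold.

**Theorem 2.** *There is a constant $C$ such that, if $m\ge\epsilon^{-2}\log^C(1/\epsilon)$, then*
$$N^*\le\frac{d}{m^2\epsilon^2}\log^C(1/\epsilon)+\epsilon^{-C}.$$

**Proof sketch for Theorem 2.** With $N\approx KD$ respondents, each shares an item with about $K$ others, and about $K^2$ pairs of respondents share two items. The first kind of overlap yields an approximation $y_s$ of $x_s$, up to a linear map. Now expand $x_s^{\otimes r}$ in powers of the residual $x_s-y_s$. Terms of degree at most two can be tested through the second kind of overlap.

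The residual itself need not be small. We show, however, that if its cubic terms were much larger than $K^{-1/2}$, it would correlate with a configuration that has a short description. The fit would have found that configuration. So $K\approx\epsilon^{-2}$ suffices.

Step 2 uses exhaustive search. A semidefinite program gives the following alternative.

**Theorem 3.** *There is a constant $C$ such that, if $m\ge\epsilon^{-4}\log^C(1/\epsilon)$, then a polynomial-time test has risk at most $1/3$ with $N\le D\epsilon^{-4}\log^C(1/\epsilon)$.*

### 3.2 Converse results and the role of ranking length

**Theorem 4.** *For all $r\le m\le d$,*
$$N^*\ge c\,\frac D{\epsilon^2}\qquad\text{and}\qquad N^*\ge c\min\Big\{\frac{D^{r/2}}{\epsilon^2},\ \frac d{m^{2r}\epsilon^4}\Big\}.$$

**Corollary 5.**

1. *If $r=2$, then $N^*\asymp D/\epsilon^2$.*
2. *For fixed $\epsilon$, we have $N^*\asymp D$ uniformly in $m$ and $d$.*
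3. *For fixed $m$, we have $N^*\asymp\min\{d^{r/2}\epsilon^{-2},d\epsilon^{-4}\}$ uniformly in $d$ and $\epsilon$.*
4. *If $m\ge\epsilon^{-2}\log^C(1/\epsilon)$ and $d/m^2\ge\epsilon^{-C}$, then $N^*$ equals $d/(m\epsilon)^2$ up to powers of $\log(1/\epsilon)$.*

For the upper bound in part 2, use Theorem 2 when it applies. Otherwise $m$ is bounded in terms of $\epsilon$, and Theorem 1 suffices because $d\le Dm^2$. The other parts are immediate.

Part 3 measures the value of assuming that each respondent holds a single ranking. Take $m=r$. If the distributions on different subsets could be unrelated, the usual random-sign construction (Paninski, 2008) would force $d^{r/2}/\epsilon^2$ samples. The assumption lowers this order exactly when $\epsilon^2\gg d^{1-r/2}$. It therefore gives nothing for pairs, and a polynomial gain from triples onward.

**Computational lower bound.** We consider polynomials of degree at most $k$ in the counts of each partial ranking in each population. These include every statistic obtained by summing a fixed function over all $k$-tuples of respondents.

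**Theorem 6.** *Let $k\ge1$ and $d\ge Ckm^2$. Suppose that each population supplies an independent $\mathrm{Poisson}(N)$ number of samples, where*
$$N\le c\,k^{-6-r/2}\min\{D\epsilon^{-4},\,D^{r/2}\epsilon^{-2}\}.$$
*There is a prior on $H_0$, and a prior with mass at least $0.99$ on $H_1$, such that every polynomial $Y$ of degree at most $k$ satisfies*
$$|\mathbb E_1Y-\mathbb E_0Y|\le0.1\sqrt{\operatorname{Var}_0Y}.$$

For $r\ge3$, $D\ge\epsilon^{-4}$ and $k$ polylogarithmic in $d$, this matches Theorem 3 up to logarithms. It is evidence for a statistical–computational gap, but it does not rule out all efficient tests.

## 4 Proofs

From one sample we can generate $m$ independent uniform items, with repetitions, together with the respondent's order on them. To do so, draw the pattern of coincidences of $m$ independent uniform items, and fill it with the observed items in random order. All upper bounds use samples in this form.

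### 4.1 Proof of Theorem 1

**The first bound.** Split the items of a sample into $r$ groups of size $m'=\lfloor m/r\rfloor$. Let $\hat t$ be the average of $t_\sigma(i)\delta_i$ over all tuples $i$ whose $j$th entry comes from the $j$th group. Then $\hat t$ is unbiased for $T_P$ or $T_Q$, and Jensen's inequality gives $\mathbb E\langle\hat t,f\rangle^2\le\|f\|^2$.

Suppose two independent groups of $m'$ uniform elements of an $n$-element set have $W$ coinciding pairs. The coincidences are pairwise independent, so
$$\mathbb E(nW/m'^2)^2\le1+n/m'^2. \tag{2}$$
Applying this to each group gives $\mathbb E\langle\hat t,\hat t'\rangle^2\le(1+d/m'^2)^r\le CD^r$ for independent samples.

Form estimates $\hat\Delta_1,\hat\Delta_2$ of $\Delta$ by averaging $\hat t$ over two halves of the data. The statistic $\langle\hat\Delta_1,\hat\Delta_2\rangle$ has mean $\|\Delta\|^2$ and variance at most $C\|\Delta\|^2/N+CD^r/N^2$. Reject when it exceeds $\epsilon^2/2$, and apply Chebyshev's inequality.

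**The second bound.** From each sample keep one tuple $i\in[d]^r$ and the bit $b=t_\sigma(i)$. For a ranking $\pi$, let $f_\pi(i,b)=b\,t_\pi(i)$. Its means in the two populations differ by $\langle\Delta,t_\pi\rangle$, and
$$\|\Delta\|^2=\langle\Delta,T_P\rangle-\langle\Delta,T_Q\rangle\le2\max_\pi|\langle\Delta,t_\pi\rangle|.$$

Cut $\pi$ into $B$ consecutive groups of size at most $\lceil d/B\rceil$. The assignment of items to groups determines $t_\pi(i)$ unless two adjacent, distinct entries of $i$ share a group. This has probability at most $r/B$. So $B^d$ brackets of $L^2$ width $\sqrt{r/B}$ cover the class $\{f_\pi\}$.

For a class bounded by one, with bracketing numbers $\mathcal N_{[\,]}(\eta)$, the expected uniform deviation of sample means is at most $CN^{-1/2}\int_0^1\sqrt{1+\log\mathcal N_{[\,]}(\eta)}\,d\eta$ (van der Vaart, 1998, Corollary 19.35). Here this is at most $C\sqrt{d/N}$. Reject if the two sample means of some $f_\pi$ differ by more than $\epsilon^2/4$. By Markov's inequality, $N\ge Cd/\epsilon^4$ suffices. ∎

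### 4.2 Preliminaries for long rankings

We first replace rankings by vectors. Put
$$n=rd,\qquad b=\lceil\log_2(16r/\epsilon^2)\rceil,\qquad\tau=r^{-r/2}b^{1-r}\epsilon/8.$$

**Lemma 7.** *Let $m\ge2^{b+1}$. By a randomized rule common to both populations, one can attach to each respondent a vector $x\in[-1,1]^n$ whose values are observed at $\lfloor m/2\rfloor$ independent uniform coordinates. Under $H_1$,*
$$\|\mathbb E_Px^{\otimes r}-\mathbb E_Qx^{\otimes r}\|\ge4\tau .$$

*Proof.* Use $2^b-1$ of the sampled items as pivots. Let $v(i)$ be the number of pivots strictly preferred to $i$, and let $t'(i)=\mathbf 1\{v(i_1)<\dots<v(i_r)\}$. Then $t'\le t_\sigma$. For independent uniform items $i,j$,
$$\mathbb P\big(i\succ j,\ v(i)=v(j)\big)\le\frac1d\sum_{g=1}^d(1-g/d)^{2^b-1}\le2^{-b}.$$
Hence $\mathbb E\|t_\sigma-t'\|^2\le r2^{-b}\le\epsilon^2/16$. Under $H_1$ it follows that $\|\mathbb E_Pt'-\mathbb E_Qt'\|\ge\epsilon/2$.

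Write the values of $v$ with $b$ binary digits. Choose $l\in[b]$ uniformly, and give each string of length $l-1$ an independent random sign. Let $p(\alpha)$ be the sign of the first $l-1$ digits of $\alpha$ if its $l$th digit is $0$, and zero otherwise. Define $q(\alpha)$ in the same way with $l$th digit $1$. Then $\mathbb E\,p(\alpha)q(\alpha')=\mathbf 1\{\alpha<\alpha'\}/b$.

Take independent copies $(p_j,q_j)$ for $1\le j<r$, set $q_0=p_r=1$, and define
$$x(j,i)=q_{j-1}(v(i))\,p_j(v(i)),\qquad(j,i)\in[r]\times[d].$$
We have $\mathbb E\prod_jx(j,i_j)=b^{1-r}\,\mathbb Et'(i)$. These entries form a fraction $r^{-r}$ of the tensor, which gives the norm bound. Each remaining item, paired with a uniform $j$, reveals a uniform coordinate of $x$. ∎

Draw independent fair signs $\xi_1,\dots,\xi_N$, and take respondent $s$ from the population named by $\xi_s$. Write $\operatorname{Av}$ for the average over $s\in[N]$, and put $\bar\Delta=\operatorname{Av}\xi_sx_s^{\otimes r}$. Its mean is half the difference in Lemma 7, and its mean squared deviation is at most $1/N$. So if $N\ge C/\tau^2$, then with probability at least $0.99$,
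$$\|\bar\Delta\|\le\tau/2\ \text{ under }H_0,\qquad\|\bar\Delta\|\ge\tau\ \text{ under }H_1. \tag{3}$$

Let $\mathcal K$ be the set of positive semidefinite kernels on $[N]^2$ with diagonal at most one. It is compact, convex and closed under entrywise products, and it contains $G(s,t)=\langle x_s,x_t\rangle$. We also regard kernels as operators on $L^2([N])$. Then $\|F\|$ is the Hilbert–Schmidt norm, and members of $\mathcal K$ have trace at most one.

**Lemma 8.** *Let $K\ge C$, $200K\le m_0\le n$ and $N=\lceil200Kn/m_0^2\rceil$. From $m_0$ observed coordinates per respondent one can compute a kernel $\hat G=\hat G^\circ+Z$ with the following properties, conditionally on $x_1,\dots,x_N$. First, $\mathbb E\|Z\|_{L^1}\le K^{-3}$. Second, for each fixed kernel $F$ and $h>0$, with probability at least $1-2e^{-Nh}$,*
$$|\langle\hat G^\circ-G,F\rangle|\le C\big(\|F\|\sqrt{h/K}+\|F\|_\infty h/K\big).$$

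*Proof.* First suppose that unlimited coordinates are available. Each respondent reveals $\mathrm{Poisson}(m_0/8)$ "left" coordinates and, independently, $\mathrm{Poisson}(m_0/8)$ "right" coordinates. Each coordinate then occurs $\mathrm{Poisson}(\mu)$ times on each side, where $\mu=Nm_0/(8n)\le1/4$. Different coordinates and sides are independent.

Keep coordinate $i$ if it occurs exactly once on each side, say at respondents $s_i$ and $t_i$. Given that it is kept, $(s_i,t_i)$ is uniform. The expected number kept is $M=n\mu^2e^{-2\mu}\ge KN$. Set
$$\hat G^\circ=\frac1M\sum_{i\text{ kept}}x_{s_i}(i)\,x_{t_i}(i)\,\delta_{(s_i,t_i)}.$$
Then $M\langle\hat G^\circ,F\rangle$ is a sum of independent terms bounded by $\|F\|_\infty$. It has mean $M\langle G,F\rangle$ and variance at most $M\|F\|^2$. Bernstein's inequality gives the second property.

To compute $\hat G$, simulate the locations of any coordinates beyond a respondent's supply and set their values to zero. Given that $i$ is kept, each of its two respondents exceeds the supply with probability at most $\mathbb P(\mathrm{Poisson}(m_0/4)>m_0-2)\le e^{-cm_0}$. Thus $\mathbb E\|Z\|_{L^1}\le2e^{-cm_0}\le K^{-3}$. ∎

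### 4.3 Proof of Theorem 3

If $d<m^2$, use the first test of Theorem 1. Otherwise apply Lemma 8 with $K=\lceil C\tau^{-4}\rceil$ and $m_0=\lfloor m/2\rfloor$. Then $N\ge K$, so (3) applies.

Define $\|E\|_*=\max_{\Gamma\in\mathcal K}|\langle E,\Gamma\rangle|$. Grothendieck's inequality bounds this by $2\max_{f,g}\langle E,f\otimes g\rangle$, where $f,g$ range over sign vectors. Lemma 8 with $h=2$ and a union bound over the $4^N$ pairs give $\|\hat G-G\|_*\le C/\sqrt K$ with probability at least $0.99$.

Minimize $\|F-\hat G\|_*$ over $F\in\mathcal K$ to accuracy $1/\sqrt K$. After dualizing the inner maximum, this is a semidefinite program. Let $S=\langle\xi\otimes\xi,F^r\rangle$, with powers and products taken entrywise. Since $\|\bar\Delta\|^2=\langle\xi\otimes\xi,G^r\rangle$,
$$\big|S-\|\bar\Delta\|^2\big|=\Big|\sum_{j=0}^{r-1}\big\langle F-G,(\xi\otimes\xi)F^jG^{r-1-j}\big\rangle\Big|\le r\|F-G\|_*<\tau^2/4 .$$
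By (3), it suffices to reject when $S\ge\tau^2/2$. ∎

### 4.4 Proof of Theorem 2

Theorem 1 covers $r=2$, so let $r\ge3$. Put
$$K=\lceil\tau^{-2}\log^{19}(1/\epsilon)\rceil,\qquad L=\lceil2\log_2K\rceil+2,\qquad m_0=\lfloor m/(4L)\rfloor,$$
and take $N$ as in Lemma 8. The assumption on $m$ ensures that $m_0\ge200K$.

If $d/m^2<K^{r+2}$, Theorem 1 gives $N^*\le\epsilon^{-C}$. We may therefore assume the reverse inequality, so that
$$\max\{K^{r+2},KD\}\le N\le CKL^2d/m^2.$$
Divide each respondent's observed coordinates into $L$ batches of size $m_0$ and two final groups of size $\lfloor m/8\rfloor$.

A *move* is a map $\mathcal K\to\mathcal K$ with an assigned cost $h>0$. We call a countable family of moves *admissible* if $\sum e^{-Nh}\le1/4$. The first lemma finds a kernel that no move improves by much.

**Lemma 9.** *Fix an admissible family. From the $L$ batches, without the labels, one can compute $F\in\mathcal K$ such that, with probability at least $0.99$,*
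$$\|G-F\|^2-\|G-F'\|^2\le\rho\,(h+1/K),\qquad\rho=CL^2/K, \tag{4}$$
*for every $F'$ obtained from $F$ by a move of cost $h$.*

The second lemma shows that such a kernel leaves almost no third-order structure in the residual. Give $\mathbb R^K$ its Euclidean norm. Let $\mathcal U$ be a $1/2$-net of the unit sphere of symmetric tensors in $(\mathbb R^K)^{\otimes r}$, with $|\mathcal U|\le5^{K^r}$. A *contraction* is a linear map of norm at most one.

**Lemma 10.** *There is an admissible family, depending only on $N,K,r$, with the following property. Suppose that $F(s,t)=\langle\phi_s,\phi_t\rangle$ belongs to $\mathcal K$ and satisfies (4). Then there is a contraction $O$ such that, for every contraction $J$ into $\mathbb R^K$, the vectors $a_s=J(x_s-O\phi_s)$ satisfy*
$$\operatorname{Av}\big|\langle U,a_s^{\otimes3}\otimes z_s\rangle\big|\le CL^9/\sqrt K$$
*for all $U\in\mathcal U$ and all $z_s\in(\mathbb R^K)^{\otimes(r-3)}$ of norm at most one.*

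We now finish the proof using these lemmas. Compute $F$ by Lemma 9 with the family of Lemma 10. Let $\hat x_s^l$ be the average of $x_s(i)\delta_i$ over the $l$th final group, and put
$$Q_j=\big\|\operatorname{Av}\xi_s\,x_s^{\otimes j}\otimes\phi_s^{\otimes(r-j)}\big\|^2,\qquad j=0,1,2.$$

Condition on $x$, $\xi$ and $F$. The mean of $S_j$ is within $1/N$ of $Q_j$. Two of its terms that share one respondent have covariance at most one, since $|\langle\hat x_s^l,x_t\rangle|\le1$. By (2), each term has second moment at most $CD^2$. Hence
$$\operatorname{Var}S_j\le C/N+CD^2/N^2\le C/K^2 .$$
So with probability at least $0.99$, all three $S_j$ are within $C/K$ of $Q_j$.

Under $H_0$, the labels are independent of $(x,F)$, so $\mathbb EQ_j\le1/N$. Thus $\max_jS_j\le C/K$ with probability at least $0.98$.

Under $H_1$, assume (3) and (4). Let $J$ give the coordinates along the top $K$ eigenvectors of $\operatorname{Av}x_s\otimes x_s$. The remaining eigenvalues are at most $1/K$. The inequality $\|AB\|_{\rm HS}\le\|A\|_{\rm op}\|B\|_{\rm HS}$ then shows that projecting one factor of $\bar\Delta$ changes it by at most $K^{-1/2}$. Hence $\|J^{\otimes r}\bar\Delta\|\ge\tau/2$, and some $U\in\mathcal U$ satisfies
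$$\operatorname{Av}\xi_s\langle U,(Jx_s)^{\otimes r}\rangle\ge\tau/4.$$

Write $Jx_s=y_s+a_s$ with $y_s=JO\phi_s$, so that $\|y_s\|\le1$ and $\|a_s\|\le2$. Expand the tensor power, using the symmetry of $U$. By Lemma 10, the terms with at least three factors $a_s$ contribute at most $CL^9/\sqrt K\le\tau/8$.

In the other terms, substitute $a_s=Jx_s-y_s$. They become a linear combination, with bounded coefficients, of
$$\big\langle U,\operatorname{Av}\xi_s(Jx_s)^{\otimes j}\otimes y_s^{\otimes(r-j)}\big\rangle,\qquad j=0,1,2.$$
The $j$th of these has absolute value at most $\sqrt{Q_j}$. Therefore $\max_jQ_j\ge c_0\tau^2$ for a constant $c_0>0$. Since $K\tau^2\ge\log^{19}(1/\epsilon)$, the threshold $c_0\tau^2/2$ in Algorithm 1 gives risk below $1/3$. ∎

#### 4.4.1 Proof of Lemma 9

Put $\theta=1-1/L$. A *word* is a finite sequence of moves and properly matched brackets. It acts on $\mathcal K$ from left to right, and a bracketed word acts by
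$$[w](F)=F+\theta\,(w(F)-F).$$
Each bracket costs $1/K$, and $h(w)$ is the total cost of $w$. The sum of $e^{-Nh}$ over all letters is at most $1/2$, so $\sum_we^{-Nh(w)}\le2$.

Let $\hat G_l$ be the estimate of Lemma 8 from batch $l$. Define
$$\mathcal L(F)=\|F\|^2-2\langle G,F\rangle,\qquad\hat{\mathcal L}_l(F)=\|F\|^2-2\langle\hat G_l,F\rangle .$$
Set $\alpha=CL/K$ for a large $C$, and let $\gamma_0=0$ and $\gamma_{l+1}=\gamma_l/\theta+11\alpha$. Then $\gamma_l\le44\alpha L$ for $l\le L$.

Start from $F_0=0$. In round $l$, choose a word $w_l$ minimizing
$$\hat{\mathcal L}_l(w(F_{l-1}))+\gamma_lh(w),$$
and put $F_l=w_l(F_{l-1})$ and $h_l=h(w_l)$. A minimizer exists because only finitely many words lie below any given cost. The output is $F_L$.

Given the $x_s$, batch $l$ is independent of $F_{l-1}$. Apply Lemma 8 to each pair of words $w,w'$, with $h=h(w)+h(w')+1/K$. Also use Markov's inequality to get $\|Z\|_{L^1}\le K^{-2}$ in every batch. Except with probability $8Le^{-N/K}+L/K\le0.01$, we obtain
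$$\big|(\hat{\mathcal L}_l-\mathcal L)(E)-(\hat{\mathcal L}_l-\mathcal L)(E')\big|\le\frac{\|E-E'\|^2}{4L}+\alpha\Big(h(w)+h(w')+\frac1K\Big) \tag{5}$$
for all $l,w,w'$, where $E=w(F_{l-1})$ and $E'=w'(F_{l-1})$.

For a word $w$, let $g=\mathcal L(F_l)-\mathcal L(w(F_l))$ and $v=\|w(F_l)-F_l\|^2$. Since $\mathcal L$ is quadratic,
$$\mathcal L(F_l)-\mathcal L([w](F_l))=\theta g+\theta v/L.$$
Comparing $w_l$ with the word $w_l[w]$ and using (5) gives
$$\theta g+\frac{\theta v}L\le\gamma_l\Big(h(w)+\frac2K\Big)+\frac{\theta^2v}{4L}+\alpha\Big(2h_l+h(w)+\frac3K\Big).$$
As $\theta\ge1/2$, it follows that
$$g+\frac v{4L}\le\Big(\frac{\gamma_l}\theta+2\alpha\Big)\Big(h(w)+\frac3K\Big)+4\alpha h_l. \tag{6}$$

Now take $w=w_{l+1}$, and compare it with the empty word in round $l+1$. By (5),
$$\gamma_{l+1}h_{l+1}\le g+\frac v{4L}+\alpha\Big(h_{l+1}+\frac1K\Big). \tag{7}$$
For $l=0$ we have $g,v\le1$, so $h_1\le K$. For $1\le l<L$, combining (6) and (7) gives
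$$8\alpha h_{l+1}\le4\alpha h_l+3\gamma_{l+1}/K .$$
Thus $h_{l+1}\le h_l/2+17L/K$, and so $h_L\le35L/K$. Inequality (6) at $l=L$ now gives (4). ∎

#### 4.4.2 Proof of Lemma 10

**Step 1: a dictionary for each tensor.** Fix $U\in\mathcal U$. Let $U_1,\dots,U_K$ be its slices in the first index, viewed as $K\times K^{r-2}$ matrices. Put $A=\sum_iU_iU_i^\top$ and $B=\sum_iU_i^\top U_i$. Then $\operatorname{tr}A=1$. Symmetry of $U$ and the Cauchy–Schwarz inequality give
$$(w\otimes z)^\top B\,(w\otimes z)\le(w^\top Aw)\,\|z\|^2. \tag{8}$$

For $0\le l<L$, let $V_l$ be spanned by the eigenvectors of $A$ with eigenvalues in $(2^{-l-1},2^{-l}]$. Let $V_L$ be spanned by the rest. Then $\dim V_l\le2^{l+1}$ for all $l\le L$. Write $\Pi_l$ for the projection onto $V_l$, and define
$$\mathcal S_l=\Big\{2^{l/2}(v^\top U_iy)_{i\le K}:\ \|v\|,\|y\|\le1,\ \ v^\top Av\le2^{-l},\ \ y^\top By\le2^{-l}\Big\}.$$
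This is a symmetric subset of the unit ball of $\mathbb R^K$.

We bound its Gaussian width. For $p\times q$ matrices $M_i$ and independent standard Gaussians $g_i$, the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum g_iM_i\Big\|_{\rm op}\le\sqrt{2\log(p+q)}\ \max\Big\{\Big\|\sum M_iM_i^\top\Big\|_{\rm op},\Big\|\sum M_i^\top M_i\Big\|_{\rm op}\Big\}^{1/2}.$$
Apply it to $M_i=2^{l/2}(I+2^lA)^{-1/2}U_i(I+2^lB)^{-1/2}$, for which both norms on the right are at most one. The vectors in the definition of $\mathcal S_l$ satisfy $v^\top(I+2^lA)v\le2$ and $y^\top(I+2^lB)y\le2$. Hence $\mathcal S_l$ has Gaussian width at most $C\sqrt L$.

By Sudakov's inequality, a set of Gaussian width $W$ has an $\eta$-net of size at most $\exp(CW^2/\eta^2)$ (Vershynin, 2018, Section 7.4). Take $2^{-j}$-nets of each $\mathcal S_l$ for $1\le j\le L$, and use $\{0\}$ for $j=0$. Let $\mathcal D_j$ consist of all differences of norm at most $3\cdot2^{-j}$ between points of the $j$th and $(j-1)$th nets, over all $l$ and with both signs. Then $\log|\mathcal D_j|\le C4^jL$.

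Let $\mathcal D$ be the disjoint union of the $\mathcal D_j$, and define the seminorm $|w|=\max_{e\in\mathcal D}\langle w,e\rangle$. Telescoping along the nets gives
$$\sup_{u\in\mathcal S_l}|\langle w,u\rangle|\le L|w|+2^{-L}\|w\|. \tag{9}$$
For $e\in\mathcal D_j$, put $j(e)=j$ and $c_e=C4^jL$, with $C$ so large that $\sum_e\exp(-c_e)\le1/(2K)$.

**Step 2: the moves.** For $F\in\mathcal K$, let $\Pi_F$ project onto the eigenvectors of $F$ with eigenvalue above $1/K$. Its rank is at most $K$. Each move replaces $F$ by the nearest point of $\mathcal K$ to $F+tH$, where $t\in\{\pm2^{-i}:0\le i\le L\}$. There are two kinds of direction $H$.

- **(a)** $H=v\otimes v$, where $v$ is specified by its index in a fixed $1/4$-net of the unit sphere of the range of $\Pi_F$. There are at most $9^K$ indices. The cost is $2/K$.
- **(b)** Choose $U\in\mathcal U$, $l\le L$, and nonnegative integers $n_{s,e}$ for $s\in[N]$ and $e\in\mathcal D$. Put
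$$\psi_s=\sum_en_{s,e}4^{j(e)}\Pi_le,\qquad h^\circ=\operatorname{Av}\sum_en_{s,e}c_e .$$
Let $\mathcal W\subset L^2([N])$ be the span of the coordinate functions of $s\mapsto\psi_s$, and let $\mathcal W'=(I-\Pi_F)\mathcal W$. Take $H$ to be the projection $\Pi_{\mathcal W'}$, scaled to unit Hilbert–Schmidt norm. The cost is $h^\circ+2/K$.

If an index is unused or a subspace is trivial, take $H=0$.

For fixed $U$ and $l$, the sum of $\exp(-Nh^\circ)$ over all arrays $(n_{s,e})$ equals $\prod_e(1-\exp(-c_e))^{-N}\le\exp(N/K)$. Since $N\ge K^{r+2}$, the additional cost $2/K$ pays for this factor and for all the other choices. So the family is admissible.

Let $F$ satisfy (4). Projecting onto $\mathcal K$ cannot increase the distance to $G$. A move therefore lowers $\|G-F\|^2$ by at least $2t\langle G-F,H\rangle-t^2$. Choosing $t$ between $\frac12\langle G-F,H\rangle$ and $\langle G-F,H\rangle$ yields
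$$|\langle G-F,H\rangle|\le C\sqrt{\rho h} \tag{10}$$
for every direction of cost $h$. If no such $t$ is available, the left side is below $2^{-L}$ and (10) still holds.

**Step 3: the residual is weakly correlated with every short description.** Define operators on $L^2([N])$ by $Xf=\operatorname{Av}f(s)x_s$ and $\Phi f=\operatorname{Av}f(s)\phi_s$. Then $X^*X=G$ and $\Phi^*\Phi=F$. Write $\Pi=\Pi_F$.

Applying (10) to directions of kind (a) gives $\|\Pi(G-F)\Pi\|_{\rm op}\le C\rho$. The square roots of $\Pi G\Pi$ and $\Pi F\Pi$ thus differ by at most $C\sqrt\rho$ in operator norm. The polar decompositions of $X\Pi$ and $\Phi\Pi$ then give a contraction $O$ with $\|X\Pi-O\Phi\Pi\|_{\rm op}\le C\sqrt\rho$. Since $\|\Phi(I-\Pi)\|_{\rm op}^2\le1/K$,
$$\|(X-O\Phi)-X(I-\Pi)\|_{\rm op}\le C\sqrt\rho .$$

Consider a direction of kind (b), and put $R=2^{l+1}\ge\dim\mathcal W$. We have $\langle F,\Pi_{\mathcal W'}\rangle\le R/K$. By (10),
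$$\|(X-O\Phi)\Pi_{\mathcal W}\|_{\rm HS}^2\le2\langle G,\Pi_{\mathcal W'}\rangle+CR\rho\le C\big(\sqrt{R\rho h^\circ}+R\rho\big).$$
The coordinate functions of $\psi$ lie in $\mathcal W$, so the Cauchy–Schwarz inequality gives
$$\big(\operatorname{Av}\langle a_s,\psi_s\rangle\big)^2\le C\operatorname{Av}\|\psi_s\|^2\,\big(\sqrt{R\rho h^\circ}+R\rho\big). \tag{11}$$
This inequality is unchanged if all $\psi_s$ are multiplied by one scalar.

**Step 4: thresholding the residual.** Fix $U$, $l$ and $0<\eta\le4$. Let $p_s^\eta$ be the nearest point to $\Pi_la_s$ in the polyhedron $\{w\in V_l:|w|\le\eta\}$, and put $b_s^\eta=\Pi_la_s-p_s^\eta$. We claim that
$$\Theta:=\operatorname{Av}\|b_s^\eta\|^2\le CR\rho L/\eta^2. \tag{12}$$

Assume $\Theta>0$. The optimality conditions for the projection give $b_s^\eta=\sum_e\alpha_{s,e}\Pi_le$, where $\alpha_{s,e}\ge0$ vanishes unless $\langle p_s^\eta,e\rangle=\eta$. With $\bar\alpha=\operatorname{Av}\sum_e\alpha_{s,e}>0$, we get
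$$\operatorname{Av}\langle a_s,b_s^\eta\rangle=\Theta+\eta\bar\alpha .$$

We now round these coefficients at random, as in Maurey's sampling argument. Put $\beta=\Theta/\bar\alpha$, and let the $n_{s,e}$ be independent Poisson variables with means $\alpha_{s,e}4^{-j(e)}/\beta$. Since $4^{j(e)}\|e\|^2\le9$,
$$\mathbb E\,\beta\psi_s=b_s^\eta,\qquad\mathbb E\operatorname{Av}\|\beta\psi_s\|^2\le\Theta+9\beta\bar\alpha=10\Theta,\qquad\mathbb Eh^\circ\le CL\bar\alpha^2/\Theta .$$
Inequality (11) holds for every realization. Take square roots and expectations, and use the Cauchy–Schwarz and Jensen inequalities. This gives
$$\Theta^2+2\Theta\eta\bar\alpha\le(\Theta+\eta\bar\alpha)^2\le C\Theta R\rho+C\bar\alpha\sqrt{\Theta R\rho L}.$$
So either $\Theta\le CR\rho$, or $2\Theta\eta\le C\sqrt{\Theta R\rho L}$. Both cases imply (12).

**Step 5: summing the pieces.** Put $\eta_i=4\cdot2^{-i}$ for $0\le i\le L$. Since $|\Pi_la_s|\le3$, we have $p_s^{\eta_0}=\Pi_la_s$. Define
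$$w_s^{l,i}=p_s^{\eta_i}-p_s^{\eta_{i+1}}=b_s^{\eta_{i+1}}-b_s^{\eta_i}\quad(i<L),\qquad w_s^{l,L}=p_s^{\eta_L}.$$
Then $a_s=\sum_{l,i}w_s^{l,i}$, and
$$w_s^{l,i}\in V_l,\qquad\|w_s^{l,i}\|\le4,\qquad|w_s^{l,i}|\le2\eta_i,\qquad\operatorname{Av}\|w_s^{l,i}\|^2\le C2^l\rho L/\eta_i^2 .$$
The last bound follows from (12) when $i<L$, and from $\eta_L\le K^{-2}$ when $i=L$.

Take three pieces $w,w',w''$, with indices $(l,i)$, $(l',i')$ and $(l'',i'')$. As $U$ is symmetric, we may order them so that $\eta_i$ is the smallest of the three thresholds and $l'\le l''$. By (8), the vector with coordinates $2^{l'/2}\,w_s'^\top U_j(w_s''\otimes z_s)$, $j\le K$, lies in $\|w_s'\|\|w_s''\|\,\mathcal S_{l'}$. Thus (9) gives
$$|\langle U,w_s\otimes w_s'\otimes w_s''\otimes z_s\rangle|\le CL\eta_i\,2^{-l'/2}\|w_s'\|.$$
The average of the right side is at most $CL\sqrt{\rho L}\,\eta_i/\eta_{i'}\le CL^{5/2}/\sqrt K$. There are at most $(L+1)^6$ triples of pieces, which proves the lemma. ∎

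### 4.5 Proof of converse results

#### 4.5.1 Preliminaries for the lower bounds

Split $[d]$ into sets $I_1,I_2$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Given $y\in\{\pm1\}^d$, assign score $1+y_i$ to each $i\in I_1$ and score $2-y_i$ to each $i\in I_2$. Rank by decreasing score, breaking ties by index. The ranking of a subset is a function of its bits, so revealing those bits can only help a test.

Call a set $S$ *mixed* if $|S|\ge2$ and exactly one of its items lies in $I_1$. That item is ranked first in $S$ exactly when all bits in $S$ equal $+1$. This has probability
$$2^{-|S|}\sum_{S'\subseteq S}\mathbb E\prod_{i\in S'}y_i. \tag{13}$$

For independent uniform $u,u'\in\{\pm1\}^d$, write $\omega=\langle u,u'\rangle$. We use the standard subgaussian bounds $\mathbb E\omega^{4r}\le Cd^{-2r}$ and
$$\mathbb Ee^{td\omega^2/2}\le(1-t)^{-1/2},\qquad0\le t<1. \tag{14}$$

**A construction with $R$ types.** Assume $d\ge Cm^2$. Let $q_r$ be the Legendre polynomial of degree $r$, so that $|q_r|\le1$ on $[-1,1]$. Put $\gamma_j=\frac12\int_{-1}^1b^jq_r(b)\,db$. Then $\gamma_j=0$ for $j<r$, and $\gamma_r>0$.

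Fix $0<\beta\le1$, and draw independent uniform vectors $u_1,\dots,u_R\in\{\pm1\}^d$. Under the null prior, set $\zeta_1=\dots=\zeta_R=0$. Under the alternative prior, let the $\zeta_a$ be independent fair signs.

A respondent from population $\ell\in\{\pm1\}$ has uniform bits with probability $1/2$. Otherwise the respondent chooses $a\in[R]$ uniformly and draws $b\in[-1,1]$ with density $(1+\ell\zeta_aq_r(b))/2$. The bits are then independent with means $\beta b\,u_a(i)$.

The two populations are equal under the null prior. Under the alternative, their moments of order below $r$ agree. For a mixed set $S$ of size $r$, the probabilities (13) therefore differ by
$$2^{-r}\gamma_r\beta^rR^{-1/2}W_S,\qquad W_S=R^{-1/2}\Big|\sum_a\zeta_a\prod_{i\in S}u_a(i)\Big|.$$
The $W_S$ are pairwise independent, with $\mathbb EW_S^2=1$ and $\mathbb EW_S^4\le3$. Hölder's inequality gives $\mathbb EW_S\ge3^{-1/2}$. Mixed sets form a fraction at least $c$ of all $r$-sets, so Chebyshev's inequality gives
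$$\mathrm{TV}_r\ge c\beta^r/\sqrt R\quad\text{with probability at least }0.99. \tag{15}$$

A *raw observation* consists of a fair label $\ell$, independent uniform items $i_1,\dots,i_m$, and bits $y_1,\dots,y_m$ drawn as above. Repeated items receive conditionally independent bits. With probability at least $1/2$ the items are distinct, and in that case we obtain a genuine sample.

Let $\nu$ be the uniform distribution on raw observations, and define
$$f_u=\frac12\int_{-1}^1\prod_{j=1}^m\big(1+\beta b\,y_ju(i_j)\big)\,db,\qquad g_u=\frac12\int_{-1}^1q_r(b)\prod_{j=1}^m\big(1+\beta b\,y_ju(i_j)\big)\,db .$$
Given $(u_a,\zeta_a)_{a\le R}$, a $\mathrm{Poisson}(2M)$ number of raw observations forms a Poisson process with intensity
$$M(1+h)\,\nu,\qquad h=\frac1R\sum_{a=1}^R\big(f_{u_a}+\ell\zeta_ag_{u_a}\big). \tag{16}$$
We call the part with intensity $M\nu$ the *background*.

#### 4.5.2 Proof of Theorem 4

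**The first bound.** Mix a ranking with its reverse, giving the former weight $1/2$ or $1/2+\epsilon$. Distinguishing these mixtures is a coin-testing problem, so $N^*\ge c/\epsilon^2$.

Next let $P$ have uniform bits. To define $Q$, draw a uniform $u$. Each respondent draws a fair sign $b$ and has independent bits with means $\beta b\,u(i)$. At least half of all pairs are mixed, so (13) gives $\mathrm{TV}_r\ge\mathrm{TV}_2\ge\beta^2/8$.

For one sample on a random set $\Omega$, the inner product of the likelihood ratios for $u$ and $u'$ is
$$\mathbb E_{b,\Omega}\prod_{i\in\Omega}\big(1+\beta^2b\,u(i)u'(i)\big)\le\mathbb E_b(1+\beta^2b\omega)^m\le e^{m^2\beta^4\omega^2/2}.$$
The first step is Maclaurin's inequality. By (14), the $\chi^2$ divergence from the null $Q=P$ is at most $\sqrt2-1$ when $N\le d/(2m^2\beta^4)$. Every test then has risk above $1/3$. Taking $\beta^2=8\epsilon$ proves the first bound.

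**The second bound.** Use the construction with $\beta=m^{-1/2}$ and $R=\lfloor c/(m^r\epsilon^2)\rfloor$, where $c$ is small enough that (15) gives the required separation. If $d<Cm^2$ or $R=0$, the claim already follows from the first bound.

Otherwise take $M=CN$, so that with probability at least $0.99$ the process (16) contains $N$ genuine samples from each population. It suffices to show that its laws under the two priors are within $0.1$ in total variation.

The process is a superposition of the background and $R$ independent pieces. Change the pieces from null to alternative one at a time. Adding a common independent process cannot increase total variation. So the total distance is at most $R$ times the distance for the background plus a single piece.

Let $\Lambda_0,\Lambda_1$ be the likelihood ratios of these two single-piece mixtures, relative to the Poisson process with intensity $\mu=M(1+1/R)\nu$. The likelihood ratios of intensities $(1+v)\mu$ and $(1+v')\mu$ have inner product $\exp\int vv'\,d\mu$. With $\kappa=M/(R(R+1))$, averaging over the sign $\zeta$ gives
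$$\mathbb E(\Lambda_1-\Lambda_0)^2=\mathbb E_{u,u'}\Big[e^{\kappa(\langle f_u,f_{u'}\rangle-1)}\big(\cosh(\kappa\langle g_u,g_{u'}\rangle)-1\big)\Big].$$

Let $b,b'$ be independent and uniform on $[-1,1]$. Since $m\beta^2=1$,
$$\langle f_u,f_{u'}\rangle=\mathbb E(1+\beta^2bb'\omega)^m\le\cosh\omega\le1+\omega^2,$$
$$|\langle g_u,g_{u'}\rangle|=\Big|\sum_{j=r}^m\binom mj\gamma_j^2\beta^{2j}\omega^j\Big|\le|\omega|^r .$$
Now use $\cosh t-1\le t^2e^{|t|}$, the Cauchy–Schwarz inequality and (14). For $\kappa\le d/16$, we obtain
$$\mathbb E(\Lambda_1-\Lambda_0)^2\le\kappa^2\,\mathbb E\big[\omega^{2r}e^{2\kappa\omega^2}\big]\le C\kappa^2d^{-r}.$$
The total distance is therefore at most $CR\kappa d^{-r/2}$. Both requirements hold when $N\le c\min\{dR^2,Rd^{r/2}\}$. Substituting the value of $R$ completes the proof. ∎

#### 4.5.3 Proof of Theorem 6

Use the construction with $\beta=1$ and $R=\lfloor c/\epsilon^2\rfloor$. Choose $M\le2N$ so that the genuine samples from each population have mean number $N$. The observed counts are sums of raw counts, so $Y$ has degree at most $k$ in the latter. Put $\mu=M\nu$.

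**Reduction to cumulants.** Let $p(v)$ be the mean of $Y$ under intensity $(1+v)\mu$. This is a polynomial in $v$. Let $\bar Y$ be the conditional mean of $Y$ given the background, under the null prior. The Poisson chaos expansion of $\bar Y$ (Last and Penrose, 2017, Chapter 18) provides symmetric kernels $Y_n$ such that
$$\mathbb E_0\,p(h+v)=\sum_{n=0}^k\int Y_n\,v^{\otimes n}\,d\mu^n,\qquad\sum_{n=1}^kn!\,\|Y_n\|_{L^2(\mu^n)}^2=\operatorname{Var}\bar Y\le\operatorname{Var}_0Y .$$

Let $\mathcal C_0,\mathcal C_1$ be the formal cumulant generating series of $h$ under the two priors. On polynomials, averaging over a shift by $h$ is the differential operator $\exp\mathcal C_i(\partial)$. Applying $\exp((\mathcal C_1-\mathcal C_0)(\partial))$ to the first identity at $v=0$ gives
$$\mathbb E_1Y-\mathbb E_0Y=\sum_{n=1}^k\int Y_n\vartheta_n\,d\mu^n,\qquad\vartheta_n(z_1,\dots,z_n)=\sum_\pi\prod_{B\in\pi}(\kappa_1-\kappa_0)\big(h(z_s):s\in B\big).$$
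Here $\pi$ runs over partitions of $[n]$, and $\kappa_i$ denotes a joint cumulant under prior $i$. By the Cauchy–Schwarz inequality, it suffices to prove $\sum_{n=1}^k\|\vartheta_n\|_{L^2(\mu^n)}^2\le0.01$.

**Counting the cumulants.** Expand $h$ in the $L^2(\nu)$-orthonormal functions
$$\ell^{\,\iota}\prod_{j\in J}\sqrt d\,y_j\mathbf 1\{i_j=v_j\},\qquad\iota\in\{0,1\},\quad J\subseteq[m],\quad v\in[d]^J .$$
Call such a function *labelled* if $\iota=1$. Its coefficient is
$$R^{-1}d^{-|J|/2}\sum_a\zeta_a^{\,\iota}\prod_{j\in J}u_a(v_j),$$
multiplied by a fixed number in $[-1,1]$, with the convention $0^0=1$. This number is zero for labelled functions with $|J|<r$ and for unlabelled functions with $|J|=1$. The constant function has coefficient one under both priors, so it contributes no cumulant difference.

Consider the coefficient of $\vartheta_n$ on a product of $n$ such functions. Suppose $n_1$ of them are labelled, and put $t=\sum_s|J_s|$. We use three facts about a block $B$.

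- It contributes only if it contains at least two labelled functions. With none, the two cumulants agree. With one, both vanish.
- It contributes only if every item occurs an even number of times among its indices $v_j$. This follows by flipping that coordinate in all the $u_a$.
- Its cumulant difference is at most $2|B|^{2|B|}R^{1-|B|}\prod_{s\in B}d^{-|J_s|/2}$ in absolute value. Indeed, cumulants add over independent types, and a joint cumulant of $q$ variables bounded by one is at most $q^{2q}$.

There are at most $n^n$ partitions, and a contributing partition has at most $n_1/2$ blocks. The coefficient is therefore at most $(2k^3)^nR^{n_1/2-n}d^{-t/2}$ in absolute value.

For given sets $J_s$, the number of choices of indices with all multiplicities even is at most
$$(t-1)!!\,d^{t/2}\le\sqrt{t!}\,d^{t/2}\le(kd)^{t/2}\prod_s\sqrt{|J_s|!}\,.$$
There are at most $m^j/j!$ sets $J$ of size $j$. With $\chi=m\sqrt{k/d}\le1/2$, summing the squared coefficients gives
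$$\|\vartheta_n\|_{L^2(\mu^n)}^2\le\Big[4k^6M\Big(\frac1{R^2}\sum_{j\ge2}\chi^j+\frac1R\sum_{j\ge r}\chi^j\Big)\Big]^n\le\Big[Ck^{6+r/2}N\Big(\frac{\epsilon^4}D+\frac{\epsilon^2}{D^{r/2}}\Big)\Big]^n .$$
Under the assumption on $N$, the last bracket is at most $1/200$. ∎

## 5 Discussion and open problems

Longer rankings help in two ways. They divide the effective number of items by $m^2$. For marginals of order at least three and large catalogues, they also improve the dependence on the separation from $\epsilon^{-4}$ to $\epsilon^{-2}$. Theorems 3 and 6 suggest that only the first benefit is available to efficient tests.

Several questions remain. First, for $r\ge3$ we have not determined the joint dependence on $m$ and $\epsilon$ when $m$ is large but below about $\epsilon^{-2}$. Second, the logarithms and the additive term in Theorem 2 are not optimized, and all constants depend on $r$. Third, it would be useful to derive the computational lower bound from a standard hardness assumption. Finally, our items are shown uniformly at random, and the rates for designs in which some items are much more common than others are open.

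## References

- Banks, J., Moore, C., Neeman, J., and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. (2023). Approximating a RUM from distributions on $k$-slates. *AISTATS*.
- Farias, V. F., Jagabathula, S., and Shah, D. (2013). A nonparametric approach to modeling choice with limited data. *Management Science*, 59.
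- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.
- Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics*, 50.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Li, J., Rabani, Y., Schulman, L. J., and Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.
- Lomelí, M., Rowland, M., Gretton, A., and Ghahramani, Z. (2019). Antithetic and Monte Carlo kernel estimators for partial rankings. *Statistics and Computing*, 29.
- Mania, H., Ramdas, A., Wainwright, M. J., Jordan, M. I., and Recht, B. (2018). On kernel methods for covariates that are rankings. *Electronic Journal of Statistics*, 12.
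- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.
- Rastogi, C., Balakrishnan, S., Shah, N. B., and Singh, A. (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *Journal of Machine Learning Research*, 23. Theorem numbers refer to arXiv:2006.11909.
- Rush, C., Skerman, F., Wein, A. S., and Yang, D. (2023). Is it easier to count communities than find them? *ITCS*.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50.
- Shkredov, I. D. and Yekhanin, S. (2011). Sets with large additive energy and symmetric sets. *Journal of Combinatorial Theory, Series A*, 118.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.
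- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
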